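# A Negative Proximal Parameter Can Make Decentralized Linearized ADMM Θ(n^{1/4}) Times Faster Than Exact ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decentralized linearized alternating direction method of multipliers (DLM) replaces the local minimizations of decentralized ADMM (DADMM) with gradient steps. It is usually seen as trading more iterations for cheaper ones. We show that it can also need polynomially fewer iterations, and we determine the largest possible gain. We consider smooth, strongly convex costs with condition number κ and constant scalar parameters, and we count the worst-case number of iterations needed to halve the primal-dual error. For every κ we construct arbitrarily large networks of n agents on which DLM with a negative proximal parameter needs O(κn^{3/4}) iterations. On the same networks, DADMM with any penalty and DLM with any nonnegative proximal parameter need Ω(κn). Conversely, for parameters satisfying the original convergence condition of DLM, the gain is O(n^{1/4}) on every network. Moreover, for fixed κ, if DLM with such parameters needs T iterations, then tuned DADMM needs O(T^{4/3}). Our networks attain both limits.**

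***Index Terms*—decentralized optimization, linearized ADMM, indefinite proximal term, lower bounds**

## I. Introduction

Let $n$ agents, placed at the vertices of a connected graph, cooperate to solve

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x). \tag{1}$$

Agent $i$ holds the cost $f_i$ and exchanges messages with its neighbors only. DADMM [2], [3] solves (1) with one local minimization per agent and iteration, and is tuned through a penalty $c$. The DLM algorithm of Ling, Shi, Wu, and Ribeiro [1] replaces $f_i$ in that minimization by its linearization plus a proximal term of weight $\rho$. A closely related method appears in [4].

Exact minimization is the customary benchmark for such methods. In the experiments of [1], DLM takes moderately more iterations than DADMM, and the second order method of [5] is designed to recover the rate of DADMM. The authors of [1] also observe that their convergence theorem allows $\rho<0$, although their experiments favor $\rho>0$. Two questions follow. Can DLM need substantially fewer iterations than DADMM? Can a negative $\rho$ achieve something that no nonnegative $\rho$ can?

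Earlier work related to these questions falls into two groups. The first studies how the network affects the rate. Exact asymptotic rates of distributed ADMM are computed in [6], [7], and a bound for weighted graphs is given in [8]. For a node-based ADMM, the bound of [9] is of order $\sqrt\kappa\,d_{\max}^2/(\gamma_o\sqrt{d_{\min}})$ iterations per digit, where $\gamma_o$ is the algebraic connectivity and $d_{\max},d_{\min}$ are the extreme degrees. For EXTRA, a relative of DLM, the bound of [10] is of order $\kappa$ plus the inverse spectral gap. The second group studies indefinite proximal terms in centralized ADMM and establishes convergence for enlarged parameter ranges [11], [12]. To our knowledge, neither group proves an unbounded advantage of a linearized or indefinite variant over optimally tuned DADMM, or determines how large such an advantage can be.

This paper answers both questions affirmatively and finds the order of the largest advantage. We first write the two algorithms in a common form and define their halving times (Section II). We then bound these times on an arbitrary network (Proposition 1 in Section III-A). Our main result is a network on which $\rho=-c$ beats DADMM, and every $\rho\ge0$, by a factor of order $n^{1/4}$ (Theorem 1 in Section III-B). Finally, we show that this factor is the largest possible under the convergence condition of [1] (Theorem 2 in Section III-C). Proofs are in the appendices.

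**Notation.** Local variables are stacked as the rows of $n\times p$ matrices, with the Frobenius inner product and norm. Square matrices acting on them carry the spectral norm. For $M\succeq0$ we write $\|x\|_M^2=\langle x,Mx\rangle$, and $M^\dagger$ is the pseudoinverse. The symbols $O$, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

## II. Algorithms and Performance Measure

The network is a simple connected graph with $n\ge2$ vertices, degree matrix $D$, Laplacian $L$, and unoriented Laplacian $L_u=2D-L$. Let $\gamma_o$ be the smallest nonzero eigenvalue of $L$ and $\gamma_u$ the smallest eigenvalue of $L_u$. Let $\bar d$ be the average degree and $d_*$ the largest average degree of a subgraph. A subgraph with $s$ vertices has average degree at most $\min\{s,n\bar d/s\}$, so $d_*\le\sqrt{n\bar d}$.

**Assumption 1.** Every $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.

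The normalization loses nothing, since dividing the costs, parameters, and multipliers by a common constant leaves the primal iterates unchanged.

### A. DLM and DADMM

Let $f(x)=\sum_i f_i(x_i)$. By [1, Proposition 1], DLM is the recursion

$$x(k+1)=x(k)-(2cD+\rho I)^{-1}\big[\nabla f(x(k))+cLx(k)+\phi(k)\big], \tag{2}$$

$$\phi(k+1)=\phi(k)+cLx(k+1), \tag{3}$$

where $c>0$ and $\mathbf 1^T\phi(0)=0$. DADMM is obtained by setting $\rho=0$ and evaluating the gradient in (2) at $x(k+1)$.

The fixed point consists of the consensual optimum $x^*$ and $\phi^*=-\nabla f(x^*)$. *From now on $x(k)$ and $\phi(k)$ denote the errors with respect to this point.* Put $\Delta x(k)=x(k+1)-x(k)$ and $P=cL_u+\rho I$. Both algorithms satisfy (3) and

$$P\Delta x(k)+g(k)+\phi(k+1)=0. \tag{4}$$

Here $g(k)=\nabla f(x^*+x(k+\iota))-\nabla f(x^*)$, with $\iota=0$ for DLM and $\iota=1$ for DADMM.

### B. Halving Times

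We measure the error by the energy

$$V(k)=\|x(k)\|_P^2+\|\phi(k)\|_{(cL)^\dagger}^2, \tag{5}$$

which is twice the function in [1, Eq. (20)]. We call DLM parameters *admissible* if they satisfy the convergence condition of [1, Theorem 1], namely

$$c\gamma_u+\rho>\kappa/2. \tag{6}$$

The *halving time* of an algorithm with given parameters is the least integer $T\ge1$ such that $V(T)\le V(0)/2$ for every dimension $p$, all costs satisfying Assumption 1, and all initial states. For a given network and a given $\kappa$, define:

- $T^{\rm DLM}$, the least halving time of DLM over admissible $(c,\rho)$;
- $T^{+}$, the least halving time of DLM over admissible $(c,\rho)$ with $\rho\ge0$;
- $T^{\rm A}$, the least halving time of DADMM over $c>0$.

**Remark 1.** A guarantee $V(k+1)\le V(k)/(1+\delta)$, as in [1, Theorem 2], implies a halving time $O(1+1/\delta)$. Lower bounds on halving times therefore limit every improvement of that theorem. Although $V$ depends on the parameters, the separation in Theorem 1 does not rely on this choice of norm. It also holds for the asymptotic rate of $\|x(k)\|$.

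## III. Convergence Analysis

### A. Preliminaries

The first lemma is a version of the standard energy estimate in [1], [3].

**Lemma 1.** *Every solution of (3) and (4) with $\mathbf 1^T\phi(0)=0$ satisfies*

$$R(k):=V(k)-V(k+1)=\|\Delta x(k)\|_P^2+\|x(k+1)\|_{cL}^2+2\langle g(k),x(k+1)\rangle. \tag{7}$$

*Under Assumption 1, for DADMM and for DLM with $P\succeq\kappa I$,*

$$R(k)\gtrsim\|\Delta x(k)\|_P^2+\|x(k+1)\|_{cL}^2+\|x(k+1)\|^2+\|g(k)\|^2/\kappa. \tag{8}$$

*The same holds when $x,\phi,g$ are the differences between two runs on the same costs.*

**Proof:** See Appendix I. ∎

To obtain a rate from (8), we add a primal-dual cross term to the energy. Such terms are used for continuous time dynamics in [13], [14]. We also allow a skew-symmetric part, in the spirit of the compensating matrices of Shizuta and Kawashima [15].

**Lemma 2.** *Consider DADMM, or DLM with $P\succeq\kappa I$, under Assumption 1. Let $X=(cL)^\dagger+\Omega$ with $\Omega^T=-\Omega$. Suppose that $\tau\ge1$ satisfies*

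$$\|P^{1/2}X(cL)^{1/2}\|\le\tau,\qquad \kappa\|X(cL)^{1/2}\|^2\le\tau, \tag{9}$$

$$x^TPx+x^TPX(cL)x\le\tau\big(\|x\|^2+\|x\|_{cL}^2\big)\quad\text{for all }x\in\mathbb R^n. \tag{10}$$

*Then the halving time is $O(\tau)$.*

**Proof:** See Appendix II. ∎

The choice $\Omega=0$ gives the upper bounds in the next result.

**Proposition 1.** *Under Assumption 1, on every connected network,*

$$\kappa+\sqrt{\kappa\bar d/\gamma_o}\ \lesssim\ T^{\rm DLM}\le T^+\ \lesssim\ \kappa+\sqrt{\kappa d_*/\gamma_o}, \tag{11}$$

$$T^{\rm A}\lesssim\sqrt{\kappa d_*/\gamma_o}. \tag{12}$$

**Proof:** See Appendix III. ∎

**Remark 2.** Regular graphs, bounded degree graphs, trees, and planar graphs have $d_*/\bar d$ bounded. On these graphs (11) determines the complexity of DLM, and a negative $\rho$ gains at most a constant factor. The maximum degree plays no role. For instance, a star of any size has $T^{\rm DLM}\asymp\kappa$, which agrees with its good performance in the experiments of [1].

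### B. A Network That Needs a Negative Parameter

By Proposition 1, a large gain requires a subgraph much denser than the whole network. Given $\kappa$ and a large integer $q$, set

$$\ell=\lceil\kappa\rceil,\qquad A=3q^2,\qquad N=2q^4.$$

Build a graph $H$ as follows, using new interior vertices for every path.

1. For each sign $\pm$, take a clique consisting of an *anchor* $a_\pm$ and a set $\mathcal C_\pm$ of $A$ further vertices.
2. For each sign, take a star with *hub* $b_\pm$ and a set $\mathcal S_\pm$ of $N$ leaves.
3. For each sign, join a *junction* $j_\pm$ to $a_\pm$ and to $b_\pm$ by paths of length $\ell$.
4. Join $j_+$ to $j_-$ by $q-2$ *central paths* of length $2\ell$.
5. At the midpoint of one central path, attach a *tail* of length $\ell q^2$ that ends at the hub of a third star with $N$ leaves.

The network is the Cartesian product $G=H\,\square\,K_4$. It consists of four copies of $H$ in which the four copies of each vertex are pairwise adjacent.

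**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all $\kappa\ge1$ and all integers $q\ge\sqrt{C_0\kappa}$. The network $G$ has $n\asymp q^4$ agents, and under Assumption 1:*

*(a) The parameters $c=\ell q^3$ and $\rho=-c$ are admissible, and DLM with these parameters has halving time $O(\kappa n^{3/4})$.*

*(b) Consider DADMM with any $c>0$, or DLM with any $c>0$ and $\rho\ge0$, admissible or not. There are quadratic costs on $\mathbb R^2$ and a run such that $\|x(k)\|=r^k\|x(0)\|>0$ for all $k$, where $r\ge1-O(1/(\kappa n))$.*

*(c) The optimal halving times satisfy*

$$T^{\rm DLM}\asymp\kappa n^{3/4},\qquad T^+\asymp T^{\rm A}\asymp\kappa n. \tag{13}$$

**Proof:** See Appendices IV and V. ∎

A mechanical analogy, not used in the proof, explains the construction. Agent $i$ behaves like a mass $2d_i+\rho/c$, the edges like springs, and the local costs like friction. A clique has mass of order $n$ but only about $\sqrt n$ agents to supply friction, so the two cliques can oscillate against each other for a long time. The first two stars form a second oscillator, which has ample friction and is weakly coupled to the first.

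A bounded change of $\rho/c$ barely affects the mass of a clique, but it changes the mass of a star by a constant factor. At $\rho=-c$ the two frequencies match and the stars drain the energy of the cliques, as in a tuned vibration absorber [16]. For $\rho\ge0$ the stars are too heavy to resonate. Decreasing $c$ would increase the friction, but it would also slow the exchange along the tail.

### C. Limits of the Speedup

The network $G$ is extremal both for its size and for its halving time.

**Theorem 2.** *Under Assumption 1, on every connected network, with $T=T^{\rm DLM}$,*

$$\max\{T^{\rm A},T^+\}\lesssim(n/\bar d)^{1/4}\,T, \tag{14}$$

$$\max\{T^{\rm A},T^+\}\lesssim\big[\sqrt\kappa+(T/\kappa)^{1/3}\big]\,T. \tag{15}$$

**Proof:** See Appendix VI. ∎

On $G$, both factors multiplying $T$ are of order $q$, so (13) attains both bounds. Since $\bar d\ge1$, Theorems 1 and 2 give the following.

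**Corollary 1.** *Let $n$ be at least a sufficiently large absolute constant times $\kappa^2$. Over connected networks with at most $n$ agents, the maxima of $T^{\rm A}/T^{\rm DLM}$ and of $T^+/T^{\rm DLM}$ are both $\Theta(n^{1/4})$.*

**Remark 3.** These results concern the algorithms as defined in [1], with one constant penalty and one constant proximal parameter. They make no claim about edge-dependent or time-varying parameters. The network $G$ is designed to resonate at $\rho=-c$, so Theorem 1 is not a recommendation to use that value on other networks.

## IV. Conclusion

Exact local minimization is not a limit on the speed of DLM. For smooth, strongly convex costs and admissible parameters, DLM can halve the error faster than optimally tuned DADMM by a factor of order $n^{1/4}$, and by no more. On the networks constructed here, that gain is available only with a negative proximal parameter. On networks whose subgraphs are not much denser than the whole, the gain is bounded and the optimal halving time of DLM is of order $\kappa+\sqrt{\kappa\bar d/\gamma_o}$.

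## Appendix I: Proof of Lemma 1

Write $x,\phi,g$ for the values at time $k$ and $x^+,\phi^+$ for those at time $k+1$. The columns of $\phi^+$ lie in the range of $L$. Hence (4) and (3) give

$$\|x\|_P^2-\|x^+\|_P^2=\|\Delta x\|_P^2+2\langle g+\phi^+,x^+\rangle,$$

$$\|\phi\|_{(cL)^\dagger}^2-\|\phi^+\|_{(cL)^\dagger}^2=\|x^+\|_{cL}^2-2\langle\phi^+,x^+\rangle.$$

Their sum is (7).

Strong convexity and cocoercivity give $\langle g,x(k+\iota)\rangle\ge\max\{\|x(k+\iota)\|^2,\|g\|^2/\kappa\}$. For DADMM this proves (8). For DLM with $P\succeq\kappa I$,

$$2\langle g,\Delta x\rangle\ge-\tfrac{3}{2\kappa}\|g\|^2-\tfrac{2\kappa}{3}\|\Delta x\|^2\ge-\tfrac32\langle g,x\rangle-\tfrac23\|\Delta x\|_P^2.$$

Thus $R\ge\frac13\|\Delta x\|_P^2+\|x^+\|_{cL}^2+\frac12\langle g,x\rangle$. Since $\|x^+\|^2\le2\|x\|^2+2\|\Delta x\|_P^2$, (8) follows. Every step applies equally to the difference of two runs. ∎

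## Appendix II: Proof of Lemma 2

Let $W(k)=\langle Px(k),X\phi(k)\rangle$. By (9), $|W(k)|\le\tau V(k)$. Using (3), (4), and the skew-symmetry of $\Omega$,

$$W(k+1)-W(k)=\langle Px^+,XcLx^+\rangle-\langle P\Delta x,XcLx^+\rangle-\langle g,X\phi^+\rangle-\|\phi^+\|_{(cL)^\dagger}^2.$$

Bound the first term by applying (10) to each column. By (9), the second term is at most $\tau\|\Delta x\|_P\|x^+\|_{cL}$, and the third is at most $\frac{\tau}{2\kappa}\|g\|^2+\frac12\|\phi^+\|_{(cL)^\dagger}^2$. With (8) we obtain

$$W(k+1)-W(k)\le-\tfrac12V(k+1)+O(\tau)R(k).$$

Sum over $k<K$. Since $V$ is nonincreasing, $KV(K)\lesssim\tau V(0)$. ∎

## Appendix III: Proof of Proposition 1

*Upper bounds.* Repeatedly delete a vertex of least degree, orienting its remaining edges away from it. All out-degrees are then at most $d_*$. Summing $(x_i+x_j)^2\le8x_i^2+2(x_i-x_j)^2$ over the edges $i\to j$ gives

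$$L_u\preceq8d_*I+2L. \tag{16}$$

Take $\rho=\kappa$ for DLM and $\rho=0$ for DADMM. Then $P\preceq\beta I+2cL$ with $\beta=8cd_*+\rho$.

Apply Lemma 2 with $\Omega=0$, so that $X(cL)$ is the orthogonal projection onto $\mathbf 1^\perp$. By Cauchy–Schwarz, the left side of (10) is at most $2\beta\|x\|^2+4\|x\|_{cL}^2$. The two quantities in (9) are at most $\sqrt{\beta/(c\gamma_o)+2}$ and $\kappa/(c\gamma_o)$. Hence $\tau=4+2\beta+\kappa/(c\gamma_o)$ is valid. Choose $c=\sqrt{\kappa/(d_*\gamma_o)}$. The additive constant is absorbed because the trace of $L$ gives $\gamma_o\le2\bar d\le2d_*$.

*Lower bound.* Let $(c,\rho)$ be admissible with finite halving time $T$. Take $p=1$ and $f_i(\tilde x)=h\tilde x^2/2$ with $h\in\{1,\kappa\}$. Since $P\succ(h/2)I$, (7) gives

$$R(k)\ge\tfrac h2\|x(k)+x(k+1)\|^2,\qquad h\|x(k)\|^2\le2V(0).$$

The sums $\sum_{k=0}^{T-1}x(k)$ and $\sum_{k=1}^{T}x(k)$ equal $\frac12\sum_{k<T}[x(k)+x(k+1)]\pm\frac12[x(0)-x(T)]$. Both therefore have norm $O(\sqrt{TV(0)/h})$.

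First take $h=1$, $x(0)=\mathbf 1$, and $\phi(0)=0$, so that $V(0)=\mathbf 1^TP\mathbf 1=n(2c\bar d+\rho)$. By (4),

$$\mathbf 1^TPx(T)=V(0)-\mathbf 1^T\sum_{k<T}x(k).$$

The left side is at most $\sqrt{V(0)V(T)}\le V(0)/\sqrt2$. Thus $V(0)\lesssim\sqrt{nTV(0)}$, that is, $T\gtrsim2c\bar d+\rho$.

Next take $h=\kappa$ and $x(0)=0$, and let $\phi(0)$ be a unit eigenvector of $L$ for $\gamma_o$. Then $V(0)=1/(c\gamma_o)$. By (3),

$$\phi(0)^T\phi(T)=1+c\gamma_o\,\phi(0)^T\sum_{k=1}^Tx(k).$$

The left side is at most $\sqrt{c\gamma_oV(T)}\le1/\sqrt2$, which gives $T\gtrsim\kappa/(c\gamma_o)$.

The trace of $L_u$ shows that $\gamma_u\le\bar d$. By (6), $2c\bar d+\rho$ is then at least $c\bar d+\kappa/2$ and at least $|\rho|$. Consequently

$$T\gtrsim\kappa+|\rho|+c\bar d+\kappa/(c\gamma_o), \tag{17}$$

and the lower bound in (11) follows. ∎

## Appendix IV: Proof of Theorem 1(a)

Throughout Appendices IV and V, $C_0$ is large, so both $q$ and $q^2/\ell$ are large.

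*Step 1: Reduction to $H$.* Both $H$ and $G$ have $\Theta(q^4)$ vertices, $\Theta(q^4)$ edges, and diameter $O(\ell q^2)$. In particular, $d_*\lesssim q^2$. If $x\perp\mathbf 1$, any vertex can be joined by a shortest path to one where $x$ is zero or has the opposite sign. Cauchy–Schwarz along that path gives $\max_ix_i^2\lesssim\ell q^2\|x\|_L^2$. Hence, on $G$,

$$\|x\|^2\le\|x\|_D^2\lesssim\ell q^6\|x\|_L^2\qquad(x\perp\mathbf 1). \tag{18}$$

The Laplacian of $K_4$ has eigenvalues $0,4,4,4$. Diagonalizing it splits the matrices of $G$ into four blocks. *In the rest of this appendix and in Appendix V, $L$ and $D$ refer to $H$.* Set

$$B=2D+\sigma I,\qquad\sigma=6+\rho/c.$$

In the *principal block*, the Laplacian is $L$ and $P=c(B-L)$. In the other three blocks, the Laplacian is $L+4I$ and $P=c(B-L-4I)$. In particular, $\gamma_u(G)\ge2$.

Now let $c=\ell q^3$ and $\rho=-c$. Then $\sigma=5$ and $P\succeq cI\succeq\kappa I$, so the parameters are admissible. We apply Lemma 2 with $\tau=O(c)$ and with $\Omega$ supported on the principal block. On the other blocks the Laplacian is at least $4I$, so (16) gives (10) with $\tau=O(q^2)$.

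*Step 2: Test vectors.* Put $\varepsilon=1/(q\ell)$ and define $u,v,w$ on $H$ by the following values.

| | $\mathcal C_+$ | $a_+$ | $j_+$ | $b_+$ | $\mathcal S_+$ |
|---|---|---|---|---|---|
| $u$ | $1+(q-1)\varepsilon/A$ | $1$ | $1/q$ | $0$ | $-\varepsilon/N$ |
| $v$ | $-\varepsilon/A$ | $0$ | $1/q$ | $1$ | $1+(q-1)\varepsilon/N$ |
| $w$ | $-\varepsilon/A$ | $0$ | $1/q$ | $2/q$ | $2/q+\varepsilon/N$ |

Extend $u,v$ to be odd, and $w$ to be even, under the reflection that exchanges $+$ and $-$. Interpolate linearly along the paths, and make each vector constant on the tail and the third star.

For a vector $x$, let $y_\pm$ and $s_\pm$ be its means over $\mathcal C_\pm$ and $\mathcal S_\pm$. Write $y=y_+-y_-$ and $\bar y=y_++y_-$, and define $s,\bar s$ likewise. Substitution shows that $Lu,Lv,Lw$ vanish outside these four sets, and that

$$u^TLx=\varepsilon[(q-1)y-s],\quad v^TLx=\varepsilon[(q-1)s-y],\quad w^TLx=\varepsilon(\bar s-\bar y). \tag{19}$$

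Each of $u,v,w,\mathbf 1$ thus has $L$-seminorm $O(\ell^{-1/2})$. Having bounded entries, each also has $B$-norm $O(q^2)$.

*Step 3: Estimates.* Let $E=\|x\|_B$ and $F=\|x\|+q\|x\|_L$. Put $\mu=2A^2=9N$; this equality is the resonance condition. We claim that

$$q^2|y_\pm|\lesssim E,\qquad q^2|s_\pm|\lesssim F,\qquad E^2\lesssim\mu(y^2+\bar y^2)+F^2, \tag{20}$$

$$u^TBx=\mu y+O(qE),\quad v^TBx=\mu s+O(qF),\quad\mathbf 1^TBx=\mu\bar y+O(q^2F). \tag{21}$$

The first two bounds in (20) follow from Cauchy–Schwarz. For the third, write $x^TDx$ as the sum of $x_i^2+x_j^2$ over edges. The edges outside the cliques can be oriented with out-degrees at most two, so they contribute $O(\|x\|^2+\|x\|_L^2)$. A clique contributes $A\sum_{i\in\mathcal C_\pm}x_i^2+Ax_{a_\pm}^2$, and

$$A\sum_{i\in\mathcal C_\pm}x_i^2\le A^2y_\pm^2+\|x\|_L^2,\qquad Ax_{a_\pm}^2\le2\|x\|^2+2\|x\|_L^2.$$

This proves (20). We verify the three parts of (21) in turn.

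- Subtract $\pm2A$ from $Bu$ on $\mathcal C_\pm$, which accounts for $\mu y$. The remainder is $O(q^2)$ at the anchors and $O(1)$ on $\mathcal C_\pm$ and the other vertices of the paths of length $\ell$. It is $O(1/q)$ inside the central paths, $O(1/N)$ on $\mathcal S_\pm$, and zero elsewhere. Its squared $B^{-1}$-norm is $O(q^2+\ell)=O(q^2)$.
- Subtract $\pm7$ from $Bv$ on $\mathcal S_\pm$ and $\pm2N$ at $b_\pm$. The remainder has squared Euclidean norm $O(A+\ell)=O(q^2)$. Moreover, $N|x_{b_\pm}-s_\pm|\le\sqrt N\|x\|_L$. Hence $v^TBx=9Ns+O(qF)$.
- Subtract $2A$ from $B\mathbf 1$ on $\mathcal C_\pm$. Away from the three hubs, the remainder has Euclidean norm $O(q^2)$. Each hub $b$ satisfies $N|x_b|\le\sqrt N(\|x\|+\|x\|_L)$.

*Step 4: The skew-symmetric matrix.* For an absolute constant $\beta_0$ chosen below, let

$$\Omega=\frac{\beta_0}{c\varepsilon}\big(uv^T-vu^T+\mathbf 1w^T-w\mathbf 1^T\big).$$

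Since $P=c(B-L)$ and $L\mathbf 1=0$, we have $x^TP\Omega(cL)x=\beta_0cJ$, where

$$\varepsilon J=(u^TBx)(v^TLx)-(v^TBx)(u^TLx)+(\mathbf 1^TBx)(w^TLx).$$

Insert (19) and (21). The two terms $\mu(q-1)ys$ cancel, and (20) gives

$$J=-\mu(y^2+\bar y^2)+O(EF+F^2+E^2/q).$$

By the last bound in (20) and Young's inequality, for large $q$ there is an absolute $\beta_0$ with $\beta_0J\le-3E^2+O(F^2)$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\|\mathbf 1\|_B\lesssim\|\mathbf 1\|$, we have $\|\Pi x\|_B\le E+O(\|x\|)$. Thus $x^TPx+x^TP\Pi x\le c[3E^2+O(F^2)]$. The left side of (10) is therefore at most

$$O(cF^2)\lesssim c\|x\|^2+q^2\|x\|_{cL}^2.$$

This proves (10) with $\tau=O(c)$.

It remains to check (9). By (18), the pseudoinverse in $X$ contributes $O(\sqrt\ell q^3)$ to the first norm. By Step 2, $\Omega$ contributes $O(\varepsilon^{-1}q^2\ell^{-1/2})=O(\sqrt\ell q^3)$. That norm is thus $O(c)$. Since $P\succeq cI$, the second quantity in (9) is $O(\kappa\ell q^6/c)=O(c)$. Lemma 2 gives halving time $O(c)=O(\kappa q^3)$. ∎

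## Appendix V: Proof of Theorem 1(b) and (c)

Let $T_0=\ell q^4\asymp\kappa n$. Now $\sigma\ge6$. Take $f_i(\tilde x)=h\|\tilde x\|^2/2$ with $h\in\{1,\kappa\}$, and define on the principal block

$$Q(z)=(z-1)^2cB+(2z-1)cL+h(z-1)z^\iota I.$$

If $Q(z)x=0$ with $x\ne0$ and $z\notin\{0,1\}$, then

$$x(k)=z^kx,\qquad\phi(k)=\frac{z^{k+1}}{z-1}cLx$$

solves (3) and (4). Its real and imaginary parts form a run in $\mathbb R^2$ with $\|x(k)\|=|z|^k\|x(0)\|$ and $V(k)=|z|^{2k}V(0)>0$.

It suffices to find such a root with $|z|\ge1-O(1/T_0)$. Let $\Lambda\ge1$ be an absolute constant, fixed in Case 1. The three cases below are exhaustive, because $c\ge\Lambda\ell q^2$ and $\rho>cq^2$ imply $\rho>T_0$.

**Case 1: $c\ge\Lambda\ell q^2$ and $\rho\le cq^2$.** Take $h=1$ and note that $\sigma\le6+q^2$. The space of odd vectors is invariant under $B$ and $L$. On this space, let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $L\chi_i=\nu_iB\chi_i$, with $B$-orthonormal eigenvectors $\chi_i$. Set

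$$\nu=\frac{(q-1)\varepsilon}{A(2A+\sigma)}\asymp\frac1{T_0}.$$

We first show that

$$\nu_2\asymp\nu,\qquad|\nu_i-\nu_2|\gtrsim\nu\quad(i\ne2),\qquad\|\chi_2\|\lesssim1/q. \tag{22}$$

By (19), $v^TLv=2(q-1)\varepsilon(1+O(q^{-2}))$. Also $v^TBv\ge2(4+\sigma)N$. Using $\sigma\ge6$,

$$\frac{\nu_1}{\nu}\le(1+O(q^{-2}))\frac{9N+A\sigma}{(4+\sigma)N}\le0.9+O(q^{-2})\le0.95.$$

Next let $x$ be odd with $x_{a_+}=x_{b_+}=0$. Its support is covered by edge-disjoint paths of length at most $\ell$, each having an endpoint where $x$ vanishes. Hence $\|x\|^2\le\ell^2\|x\|_L^2$. On that support $B_{ii}\lesssim q^2$. The Courant–Fischer theorem gives $\nu_3\gtrsim1/(q\ell)^2$, so $\nu_3\ge2\nu$ when $q^2/\ell$ is large.

Now consider the residual $Lu-\nu Bu$. Its entries are $O(\nu)$ on $\mathcal C_\pm$ and $O(\nu/q)$ on $\mathcal S_\pm$. Elsewhere they equal $-\nu B_{ii}u_i$. Its squared $B^{-1}$-norm is therefore $O(\nu^2(q^2+\sigma\ell))$. Expand $u/\|u\|_B=\sum_i\alpha_i\chi_i$. Since $\|u\|_B^2\gtrsim q^4$,

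$$\zeta^2:=\sum_i(\nu_i/\nu-1)^2\alpha_i^2\lesssim(q^2+\sigma\ell)/q^4.$$

For large $C_0$ we have $\zeta\le1/100$. The bounds on $\nu_1$ and $\nu_3$ give $\sum_{i\ne2}\alpha_i^2\le(20\zeta)^2$. Thus $|\alpha_2|\ge1/2$ and $|\nu_2-\nu|\le\nu/50$. Finally, $\|u\|\lesssim q$ and $B\succeq\sigma I$ give

$$\|\chi_2\|\le2\big(\|u\|/\|u\|_B+20\zeta/\sqrt\sigma\big)\lesssim1/q.$$

This proves (22).

In the basis $(\chi_i)$, the bilinear form $Q(z)/c$ has matrix $\operatorname{diag}(p_i(z))+\theta(z)\Gamma$, where

$$p_i(z)=(z-1)^2+(2z-1)\nu_i,\qquad\theta(z)=(z-1)z^\iota/c,\qquad\Gamma_{ij}=\chi_i^T\chi_j.$$

We have $0\preceq\Gamma\preceq I$. Hence the second column of $\Gamma$ has squared norm at most $\Gamma_{22}\lesssim q^{-2}$.

The polynomial $p_2$ has the root $z_0=1-\nu_2+\mathrm i\sqrt{\nu_2(1-\nu_2)}$, of modulus $\sqrt{1-\nu_2}$. On the disk $|z-z_0|\le\nu$ the following hold.

- $|z-1|\asymp\sqrt\nu$ and $|p_2|\lesssim\nu^{3/2}$, with $|p_2|\asymp\nu^{3/2}$ on the boundary.
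- $|p_i|\gtrsim\nu$ for $i\ne2$, because $p_i=p_2+(2z-1)(\nu_i-\nu_2)$.
- $|\theta|\lesssim\nu^{3/2}q^2/\Lambda\lesssim\nu/\Lambda$.

For large $\Lambda$, the submatrix that omits index 2 is thus invertible on the disk, with inverse of norm $O(1/\nu)$. Its Schur complement is analytic and differs from $p_2$ by

$$O\big(q^{-2}(|\theta|+|\theta|^2/\nu)\big)=O(\nu^{3/2}/\Lambda).$$

Fix $\Lambda$ so large that this is smaller than $|p_2|$ on the boundary. Rouché's theorem gives a root in the disk, and its modulus is $1-O(1/T_0)$.

In the remaining cases we use the real symmetric matrices

$$Q(1-t)=t^2cB+(1-2t)cL-ht(1-t)^\iota I,\qquad0\le t\le1/2.$$

**Case 2: $\rho\ge T_0/(64\Lambda)$.** Take $h=1$. For small $t>0$ we have $\mathbf 1^TQ(1-t)\mathbf 1<0$. At $t=64\Lambda/T_0$ the matrix is positive definite, because $cB\succ\rho I$. It is therefore singular at some intermediate $t$.

**Case 3: $c<\Lambda\ell q^2$ and $\rho<T_0/(64\Lambda)$.** Take $h=\kappa$. Consider the two-dimensional space of vectors that equal a constant $\beta$ on the third star, are linear on the tail, and equal a constant $\alpha$ elsewhere. These vectors satisfy $\|x\|^2\ge N(\alpha^2+\beta^2)$, and hence

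$$\|x\|_L^2=\frac{(\alpha-\beta)^2}{\ell q^2}\le\frac{\|x\|^2}{\ell q^6},\qquad c\|x\|_B^2\le(O(c)+\rho)\|x\|^2. \tag{23}$$

At $t=8\Lambda/T_0$ we have $c/(\ell q^6)\le t\kappa/4$, and

$$t(O(c)+\rho)\le O(\Lambda^2/q^2)+1/8<1/4$$

for large $C_0$. Since $ht(1-t)^\iota\ge t\kappa/2$, the matrix $Q(1-t)$ is negative definite on this space. Its second smallest eigenvalue is therefore negative at this $t$. That eigenvalue is positive at $t=0$, so it vanishes in between. This completes the proof of (b).

For (c), the runs just constructed give $T^+,T^{\rm A}\gtrsim T_0$. By (18) and (23), $\gamma_o(G)\asymp1/(\ell q^6)$. Since $d_*\lesssim q^2$, Proposition 1 gives $T^+,T^{\rm A}\lesssim\kappa q^4$ and $T^{\rm DLM}\gtrsim\kappa q^3$. Together with (a), this proves (13). ∎

## Appendix VI: Proof of Theorem 2

Bound (14) follows from Proposition 1 and $d_*\le\sqrt{n\bar d}$.

For (15), let $(c,\rho)$ be admissible with halving time $T$, and put $\lambda=\sqrt\kappa+(T/\kappa)^{1/3}$. Consider a *reference run* with penalty $c'=c/\lambda$, on any costs satisfying Assumption 1. It is either a run of DADMM, with $\rho'=0$, or a run of DLM with $\rho'=\kappa$. Denote its primal error by $x(k)$ and its other quantities by primes. We show that $V'$ halves within $O(\lambda T)$ iterations by viewing this run as a perturbed run of DLM with parameters $(c,\rho)$.

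*Step 1: The perturbation.* Fix an integer $K\ge\lambda T$. We begin with the monotone residual argument of [17]. The difference between the reference run and its one-step shift has energy

$$U(k)=\|\Delta x(k)\|_{P'}^2+\|x(k+1)\|_{c'L}^2\lesssim R'(k).$$

Lemma 1 also gives $\|\Delta x(k+1)\|^2\lesssim U(k)-U(k+1)$. Thus $U$ is nonincreasing, and

$$\sum_{k\ge K}\|\Delta x(k)\|^2\lesssim U(K-1)\lesssim V'(0)/K. \tag{24}$$

Set $\phi=\lambda\phi'$. Then $(x,\phi)$ satisfies (3) and (4) with parameters $(c,\rho)$ and $g(k)=\kappa x(k)+e(k)$, where

$$e(k)=\lambda g'(k)+(\lambda\rho'-\rho)\Delta x(k)-\kappa x(k).$$

By (17), $|\rho|\lesssim T$. Also $\rho'^2\|\Delta x\|^2/\kappa\le\|\Delta x\|_{P'}^2$. Hence (8) and (24) yield

$$\frac1\kappa\sum_{k\ge K}\|e(k)\|^2\lesssim\Big(\lambda^2+\frac{T^2}{\kappa K}+\kappa\Big)V'(0)\lesssim\lambda^2V'(0). \tag{25}$$

*Step 2: Response to the perturbation.* The average of the states at times $k$ and $k+1$ obeys the same linear recursion, with input $[e(k)+e(k+1)]/2$. Let $\bar V(k)$ be its energy (5) for the parameters $(c,\rho)$.

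Starting at time $k$, split this averaged solution into an unforced solution and a forced solution with zero initial state. The unforced solution is a run of DLM on the costs $\kappa\|\tilde x\|^2/2$, so its energy halves in $T$ steps. Let $\xi(j)$ and $\widehat V(j)$ be the primal part and the energy of the forced solution after $j$ steps. Summing (7), with $P\succ(\kappa/2)I$ and $\xi(0)=0$, gives

$$\widehat V(T)\le-\sum_{j<T}\Big[\frac\kappa2\|\xi(j)+\xi(j+1)\|^2+\langle e(k+j),\xi(j)+\xi(j+1)\rangle\Big]-\langle e(k+T),\xi(T)\rangle.$$

Young's inequality and $\kappa\|\xi(T)\|^2\le2\widehat V(T)$ imply $\widehat V(T)\le\frac2\kappa\sum_{j=0}^T\|e(k+j)\|^2$. By the triangle inequality and $(a+b)^2\le\frac32a^2+3b^2$,

$$\bar V(k+T)\le\frac34\bar V(k)+\frac6\kappa\sum_{j=0}^T\|e(k+j)\|^2.$$

Summing over $k\ge K$ and using (25), we obtain

$$\sum_{k\ge K}\bar V(k)\lesssim\sum_{k=K}^{K+T-1}\bar V(k)+\lambda^2TV'(0). \tag{26}$$

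*Step 3: Comparison of the energies.* The parallelogram identity gives

$$\bar V(k)=\lambda\Big[V'(k)-\frac{R'(k)}2-\frac{U(k)}4\Big]+\frac{\rho-\lambda\rho'}4\|x(k)+x(k+1)\|^2.$$

By (8) and (17),

$$\sum_{k\ge K}|\bar V(k)-\lambda V'(k)|\lesssim(\lambda+|\rho|+\lambda\kappa)V'(0)\lesssim\lambda TV'(0).$$

Apply this estimate on both sides of (26). Since $V'$ is nonincreasing,

$$\lambda KV'(2K)\le\lambda\sum_{k\ge K}V'(k)\lesssim\lambda^2TV'(0).$$

Taking $K$ to be a sufficiently large absolute multiple of $\lceil\lambda T\rceil$ gives $V'(2K)\le V'(0)/2$, which proves (15). ∎
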